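\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\und}[1]{\underline{#1}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\Lo}{\mathscr{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dl}{\underline{\delta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Representation Theorem for Functional Factor Models\\ of Brain Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional connectivity is studied through the cross-covariances of distant brain regions. A functional factor model explains all of them with a few spatial maps and leaves a banded error covariance, but its theory starts by assuming that such maps exist. We show that their existence can be read off the cross-covariances. Consider a covariance on a $D$-dimensional domain, observed completely or on a grid. Suppose that for every two measurable sets at distance at least $\delta$, the cross-covariance is within $\varepsilon$ of rank $K$ in operator norm. We prove that, after $O(K)$ cells of width $2\delta$ are discarded, the covariance is within $O(\varepsilon)$ of an operator of rank at most $K$ plus an operator with a slightly wider band. If nothing is discarded, the same holds with rank $O(K)$. One banded term serves every $K$. The constants are large, but depend only on $D$ and on the widening factor; no smoothness, incoherence or eigenvalue gap is needed. Both terms are self-adjoint but may be indefinite. If every $K+2$ mutually distant sets are fitted within $\varepsilon$ by $K$ ordinary factors, the low-rank term can be taken nonnegative, at the cost of $O(K^3)$ cells and error $O(K\varepsilon)$. The number $K+2$ is sharp. The proofs yield an estimator whose guarantees do not require the factor model to hold.
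\end{abstract}

\section{Introduction}

Functional magnetic resonance imaging (fMRI) records a sequence of brain images, and a connectivity analysis asks how distant parts of those images covary \citep{friston}. The most direct approach chooses two distant regions and inspects their cross-covariance. If only $K$ of its singular values are appreciable, then $K$ patterns in each region summarize their dependence. These patterns belong to the chosen pair, and another pair may call for different ones. Whole-brain methods promise much more: one small collection of spatial maps that serves every pair.

The \textit{functional factor model (FFM)} of \citet{stanley}, which builds on \citet{descary}, makes this promise precise. It writes the covariance of an image as a global term of rank $K$ plus a local term that vanishes beyond a fixed distance. Both papers prove that the decomposition is unique when the loadings are analytic, and both assume that it exists. The model clearly forces every cross-covariance between distant regions to have rank at most $K$. We ask about the converse. If connectivity is approximately $K$-dimensional for each pair of distant regions, must a factor model approximately hold? If not, the model could fail on images whose connectivity is simple by every pairwise test.

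For uncorrelated errors, this question is as old as factor analysis. \citet{spearman} tested for one factor through vanishing tetrads, which are off-diagonal minors of order two, and \citet{albert} studied the largest rank of an off-diagonal submatrix. Off-diagonal minors do not cut out the $K$-factor model exactly \citep{drton}, although its Zariski closure is determined by submatrices of bounded size \citep{draisma}. If every off-diagonal submatrix has rank at most $K$, a pivoting argument changes the diagonal so that the whole matrix has rank at most $3K$; see \citet{karam}, and \citet{kazhdan} for related results on operators that commute with a group up to bounded rank. These statements are algebraic. They do not cover cross-covariances that are only close to low rank, which is all that data can establish.

Approximate factor models do rest on representation theorems \citep{chamberlain,forni,hallin}. Those theorems recognize factors as eigenvalues that dominate the error covariance. In the FFM the local term may be larger than the global one, so this criterion is unavailable. Recovery results for diagonal or sparse errors assume an underlying low-rank matrix and require it to be incoherent \citep{saunderson,zhang}. The masked approximations of \citet{musco} avoid incoherence but incur an additive error proportional to the norm of the matrix. Closest to our question, \citet{farne} uses singular values of cross-covariance blocks to bound the distance to a factor model from below, and observes that the bound can vanish when the distance does not.

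An upper bound is known when $K=0$. An operator that nearly commutes with all coordinate projections is close to its diagonal, as one sees by averaging over random signs. This idea underlies the theorem of \citet{johnson} and the approximation of quasi-local operators by banded ones in \citet{spakula}. For $K>0$, averaging controls the $k$th singular value of the remainder only through the \textit{mean} of the first $k$ singular values of the cross-covariances. One strong factor therefore spoils the bound at every $k$.

In this paper, we prove a stable converse for every $K$, in three forms. First, every covariance has a single local term, with a slightly wider band, whose removal leaves singular values controlled by those of the distant cross-covariances, up to constant factors in size and in index. Second, the loss in the index disappears once $O(K)$ small cells are discarded. The global term in these statements is self-adjoint but possibly indefinite. Third, it can be made nonnegative if $K$ ordinary factors fit every $K+2$ mutually distant regions, with losses polynomial in $K$, and $K+1$ regions do not suffice. No constant depends on the resolution, the bandwidth, or the size of either component. We are not aware of such bounds even for diagonal errors. The main idea is to average a unitary transform of the covariance, in which a strong factor counts no more than a weak one, after a local recentering and rescaling chosen by a fixed-point equation.

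Section \ref{sec:mod} describes the representation results for completely- and discretely-observed data. Section \ref{sec:est} turns them into an estimator, and Section \ref{sec:disc} discusses limitations. Supplement A contains the formal statements and all proofs.

\section{The Functional Factor Model and its Existence}
\label{sec:mod}

We treat images observed at infinite resolution first and voxel grids second. Throughout, $\|\cdot\|$ is the operator norm and $s_k(\cdot)$ is the $k$th largest singular value. Thus $s_{K+1}$ is the distance to the operators of rank at most $K$.

\subsection{Completely-Observed Data}

Let $X$ be a mean-zero random function in $L^2([0,1]^D)$ with covariance operator $\C$, and fix a bandwidth $\dl=(\delta_1,\dots,\delta_D)$ with positive components. Points $\und{s}$ and $\und{t}$ are \textit{$\dl$-separated} if $|s_d-t_d|\ge\delta_d$ for some $d$. A \textit{region} is any Borel set, connected or not. Two regions are $\dl$-separated if each point of one is $\dl$-separated from each point of the other. Let $P_A$ denote multiplication by the indicator of $A$, so that $P_A\C P_{A'}$ is the cross-covariance of $A$ and $A'$. An operator $\B$ is \textit{$\dl$-banded} if $P_A\B P_{A'}=0$ whenever $A$ and $A'$ are $\dl$-separated. Under an FFM with $K$ factors,
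\[
\C=\G+\B,\qquad \G=\sum_{k=1}^K l_k\otimes l_k,
\]
where the $l_k$ are the loading functions and $\B$ is a $\dl$-banded covariance.

Without assuming any model, define the \textit{connectivity spectrum} of $\C$ by
\begin{equation}
\label{eq:beta}
\beta_k=\sup\{s_k(P_A\C P_{A'}) : A \text{ and } A' \text{ are } \dl\text{-separated}\},\qquad k=1,2,\dots.
\end{equation}
Cross-covariances of separated regions do not see a banded term, so
\begin{equation}
\label{eq:lower}
\beta_{K+1}\le s_{K+1}(\C-\B)\qquad\text{for every $\dl$-banded $\B$ and every $K\ge0$.}
\end{equation}

\subsubsection{Existence of $(\G,\B)$ given $\C$}

Our results reverse (\ref{eq:lower}). Fix an integer $q\ge1$ and put $\dl'=(1+1/q)\dl$. A \textit{cell} is a box in the standard tiling of $\R^D$ by half-open boxes with sides $2\delta_1,\dots,2\delta_D$. The letter $a$ denotes a positive integer that depends only on $D$ and $q$.

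Theorem \ref{thm:rep} of Supplement A shows that every covariance has a self-adjoint $\dl'$-banded term $\B$ with
\begin{equation}
\label{eq:rep}
s_{aK+1}(\C-\B)\le a\,\beta_{K+1}\qquad\text{for all } K\ge0.
\end{equation}
The leading $aK$ eigenfunctions of $\C-\B$ therefore describe the cross-covariances of all $\dl'$-separated pairs at once, with error at most $a\beta_{K+1}$.

The additional maps are needed only on account of a few cells. By Theorem \ref{thm:exact}, for each $K$ one can remove at most $aK$ cells from the domain so that the remaining set $\Omega$ satisfies
\begin{equation}
\label{eq:exact}
s_{K+1}\big(P_\Omega(\C-\B)P_\Omega\big)\le a\,\beta_{K+1}.
\end{equation}
On $\Omega$, the covariance is thus within $a\beta_{K+1}$ of $\sum_{k=1}^K\pm\, l_k\otimes l_k+\B$. The removed volume is at most $aK\prod_d2\delta_d$.

Negative signs do occur. Subtracting the spatial mean from white noise, as global signal regression does, produces one. To detect them, define
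\begin{equation}
\label{eq:mu}
\mu_K=\sup_{A_1,\dots,A_{K+2}}\ \inf_{l_1,\dots,l_K}\ \max_{i\ne j}\Big\|P_{A_i}\Big(\C-\sum_{k=1}^K l_k\otimes l_k\Big)P_{A_j}\Big\|,
\end{equation}
where the supremum is over mutually $\dl$-separated regions, possibly empty. The loadings in (\ref{eq:mu}) may change with the regions. Theorem \ref{thm:pos} finds one set of loadings, and a set $\Omega$ that omits at most $aK^3$ cells, such that
\begin{equation}
\label{eq:pos}
\Big\|P_\Omega(\C-\B)P_\Omega-\sum_{k=1}^K l_k\otimes l_k\Big\|\le a(K+1)\mu_K.
\end{equation}
We do not claim that $\B$ is nonnegative on $\Omega$. Corollary \ref{cor:local} makes it so, up to the error in (\ref{eq:pos}), after a further removal whose volume tends to zero with the bandwidth for fixed $K$. When $\mu_K=0$, the covariance on what remains is exactly that of an FFM with at most $K$ factors.

The losses disappear under the regularity assumed by \citet{stanley}. Let $D\ge2$ and $\max_d\delta_d<1/2$, and suppose the covariance kernel is analytic off the band. Theorem \ref{thm:analytic} shows that if a \textit{single} pair of distant balls has a cross-covariance of rank $K$, then $K$ signed analytic maps reproduce the kernel everywhere off the band. This fails for $D=1$.

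\subsection{Discretely-Observed Data}

The proofs of (\ref{eq:rep}), (\ref{eq:exact}) and (\ref{eq:pos}) work for any finite measure on the domain. Taking counting measure on the voxels gives the same inequalities for covariance matrices, with the same $a$, on every grid and every brain mask.

Multivariate factor analysis is the case $D=q=1$ and $\delta=1/(2M)$ on a grid of $M$ points with spacing $1/M$. Any two disjoint sets of variables are then separated, banded matrices are diagonal, and each cell holds at most one variable. Inequality (\ref{eq:exact}) becomes a stable form of the tetrad criterion, with absolute constants:
\begin{quote}
If every off-diagonal submatrix of a covariance matrix is within $\varepsilon$ of rank $K$, then, after $O(K)$ variables are discarded, the matrix is within $O(\varepsilon)$ of a symmetric matrix of rank at most $K$ plus a diagonal matrix.
\end{quote}

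The examples in Section \ref{sec:sharp} of Supplement A show which concessions are forced. The rank in (\ref{eq:rep}) must be allowed to reach $2K$, and the band there must be widened. The number of cells in (\ref{eq:exact}) must be of order $K$. In (\ref{eq:pos}), neither the number of regions $K+2$ nor the order of the factor $K+1$ can be reduced.

\section{Estimation}
\label{sec:est}

We now work on a grid of $M$ voxels, with covariance matrix $\C$ and empirical covariance $\hat\C$. The procedure takes a noise level $\eta>0$, and its guarantees hold on the event $\|\hat\C-\C\|\le\eta$. For $n$ independent mean-zero Gaussian images, put $r=\tr(\C)/\|\C\|$. If $r\le n$ and $1\le t\le n$, this event has probability at least $1-e^{-t}$ when $\eta$ is a suitable absolute constant times $\|\C\|\sqrt{(r+t)/n}$ \citep{koltchinskii}. Let
\[
K(\eta)=\#\{k:\beta_k>\eta\}
\]
be the number of dimensions of connectivity above the noise level.

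\subsection{Initial Loading Estimation}

Lemma \ref{lem:tile} of Supplement A converts $\hat\C$ into $N=(2q+1)^D$ symmetric block matrices. For each such matrix $F$, set $\tau=32\eta$, start from $Z=\ii\tau I$, and repeatedly update all diagonal blocks of $Z$ by
\begin{equation}
\label{eq:iter}
Z_j\ \leftarrow\ \overline{F_{jj}-F_{j,-j}(F_{-j,-j}-Z_{-j})^{-1}F_{-j,j}}+\ii\tau I.
\end{equation}
Here $-j$ denotes all blocks but the $j$th, and the bar is complex conjugation. The iteration converges geometrically to a unique limit, with ratio $\|F\|^2/(\|F\|^2+\tau^2)$. The same lemma assembles the real parts of the $N$ limits into a $\dl'$-banded matrix $\hat\B$. We obtain $\hat\G$ from $\hat\C-\hat\B$ by keeping the eigenvalues whose absolute value exceeds $\lambda=128\sqrt N\eta$. Its scaled eigenvectors are the initial signed loadings.

Theorem \ref{thm:est} shows that $\rank\hat\G\le aK(\eta)$ and $\|\C-\hat\G-\hat\B\|\le a\eta$. It also bounds the sum of squared errors over all $(1+1/q)^2\dl$-separated pairs of voxels by $a\sum_k\min\{\beta_k,\eta\}^2$. If a $K$-factor model does hold, this is at most $aK\eta^2$, whether or not the model is identifiable.

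\subsection{Post-Processing: Trimming}

To remove the surplus maps from a nonzero $\hat\G$, we apply Lemma \ref{lem:regions} to it with $m=2$ and $\rho=(\eta/\|\hat\G\|)^2$. This amounts to labeling the cells at random and solving $2\cdot3^D$ concave maximization problems, which select the cells to discard. Let $\Omega$ be the remaining set and $\kappa=42\cdot3^D$. We obtain $\tilde\G$ from $P_\Omega\hat\G P_\Omega$ by keeping the eigenvalues whose absolute value exceeds $\kappa(\lambda+5\eta)$. If $\hat\G=0$, we discard nothing and set $\tilde\G=0$. The result has at most $K(\eta)$ signed maps and error at most $a\eta$ on $\Omega$. The expected number of discarded cells is at most $aK(\eta)$.

\section{Discussion}
\label{sec:disc}

The decomposition of \citet{descary} and \citet{stanley} was introduced as a modeling assumption. We have shown that, up to constants, signs, a few cells and a slightly wider band, it follows from low-dimensional connectivity between pairs of regions. Signs are then settled by collections of $K+2$ regions. Conditions such as analyticity are still needed to make the decomposition unique.

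Several limitations remain. Our constants are far too large to calibrate an analysis with $\delta_d=0.1$. The content of the bounds is that they do not deteriorate as the bandwidth shrinks, the resolution grows, or the factors strengthen. The bound of order $K^3$ on the number of cells in (\ref{eq:pos}) is not known to be sharp. The estimator inverts matrices of order up to $2M$, and we have not studied it numerically. Finally, we do not decide when both components can be taken nonnegative on the whole domain.

\newpage
\begin{center}
\textbf{\Large Supplement A: A Representation Theorem for Functional Factor Models of Brain Connectivity}
\end{center}
\setcounter{section}{0}

\section{Notation and Definitions}

Let $\nu$ be a finite Borel measure on $[0,1]^D$. Lebesgue measure and counting measure on the voxels give the two observation schemes. Unless stated otherwise, $\C$ is any compact self-adjoint operator on the real space $L^2(\nu)$. The quantities $\beta_k$ and $\mu_K$ are defined by (\ref{eq:beta}) and (\ref{eq:mu}), and $N=(2q+1)^D$.

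For a bounded operator $T$, $s_{k+1}(T)$ is its distance to the operators of rank at most $k$. We use the standard inequalities
\[
s_{j+k+1}(T+T')\le s_{j+1}(T)+s_{k+1}(T'),\qquad s_{j+k+1}(TT')\le s_{j+1}(T)\,s_{k+1}(T').
\]
The Ky Fan sum $\|T\|_{(m)}=\sum_{j\le m}s_j(T)$ is a norm, and $s_m(T)\le\|T\|_{(m)}/m$. Each $s_k$ is lower semicontinuous in the weak operator topology, since it is the supremum of its values on finite-dimensional compressions.

A \textit{block operator} acts on a finite orthogonal sum of separable Hilbert spaces. A \textit{sign operator} $S$ equals $\pm I$ on each summand. The block-diagonal part of $T$ is $\diag(T)=\E[STS]$, where $S$ is a uniformly random sign operator.

\section{Theoretical Support}

\subsection{Block-Diagonal Local Terms}

We begin by constructing a local term at a given scale $\tau$. Fixed points of such maps on a matrix upper half-plane are familiar in operator-valued free probability \citep{helton,belinschi}, and the contraction argument is of the kind used there.

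\begin{lemma}[Fixed Point]
\label{lem:fix}
Let $F$ be a real symmetric block matrix and $\tau>0$. Let $\mathcal Z$ be the set of block-diagonal matrices $Z=B+\ii Y$ with $B,Y$ real symmetric and $Y\succeq\tau I$. The map $\Psi$ defined by (\ref{eq:iter}) has a unique fixed point in $\mathcal Z$, and its iterates converge to it geometrically with ratio $\|F\|^2/(\|F\|^2+\tau^2)$. At the fixed point,
\begin{equation}
\label{eq:fix}
\diag\big((F-B-\ii Y)^{-1}\big)=\ii(2Y-\tau I)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
For $Z\in\mathcal Z$, the matrix $F-Z$ and its principal submatrices have inverses of norm at most $1/\tau$. Put
\[
V_j=(F_{-j,-j}-Z_{-j})^{-1}F_{-j,j},\qquad h_j=F_{jj}-F_{j,-j}V_j .
\]
The matrix $h_j$ is complex symmetric. Since $F_{j,-j}=V_j^*(F_{-j,-j}-Z_{-j})^*$, its imaginary part is $-V_j^*Y_{-j}V_j$. Hence the imaginary part $Y'$ of $\Psi(Z)$ has blocks
\[
Y_j'=\tau I+V_j^*Y_{-j}V_j,\qquad \tau I\preceq Y_j'\preceq \bar yI,\qquad \bar y=\tau+\|F\|^2/\tau .
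\]
In particular, $\Psi$ maps $\mathcal Z$ into itself.

Measure a tangent vector $\dot Z$ at $Z$ by $\|Y^{-1/2}\dot ZY^{-1/2}\|$. Differentiation gives $\dot h_j=-V_j^T\dot Z_{-j}V_j$. With $W_j=Y_{-j}^{1/2}V_j(Y_j')^{-1/2}$, we obtain
\[
(Y_j')^{-1/2}\dot h_j(Y_j')^{-1/2}=-W_j^T\big(Y^{-1/2}\dot ZY^{-1/2}\big)_{-j}W_j,\qquad W_j^*W_j=I-\tau(Y_j')^{-1}.
\]
So $\Psi$ shrinks tangent vectors by a factor of at most $1-\tau/\bar y$, which is the stated ratio. Integrating along a segment in the convex set $\mathcal Z$ gives
\[
\|\Psi^m(Z)-\Psi^m(Z')\|\le(\bar y/\tau)(1-\tau/\bar y)^m\|Z-Z'\|,\qquad m\ge1.
\]
As $\mathcal Z$ is closed, existence, uniqueness and convergence follow.

By the Schur complement formula, the $j$th diagonal block of $(F-Z)^{-1}$ is $(h_j-Z_j)^{-1}$. At the fixed point $h_j=\overline{Z_j}+\ii\tau I$, so $h_j-Z_j=-\ii(2Y_j-\tau I)$. This is (\ref{eq:fix}).
\end{proof}

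The next lemma is the central step. Equation (\ref{eq:fix}) says that a certain unitary matrix has a positive definite block-diagonal part. If that unitary matrix is also nearly block-diagonal, it must be near the identity in all but a few directions.

\begin{lemma}[One Scale]
\label{lem:one}
In Lemma \ref{lem:fix}, suppose that $s_{k+1}(F-SFS)\le\tau/8$ for every sign operator $S$. Then the real part $B$ of the fixed point satisfies $s_{10k+1}(F-B)\le4\tau$.
\end{lemma}

\begin{proof}
Define
\[
H=Y^{-1/2}(F-B)Y^{-1/2},\qquad U=2(I+\ii H)^{-1}-I .
\]
The matrix $U$ is unitary, with eigenvalues $(1-\ii x)/(1+\ii x)$ for the eigenvalues $x$ of $H$. Since $(I+\ii H)^{-1}=-\ii Y^{1/2}(F-B-\ii Y)^{-1}Y^{1/2}$, equation (\ref{eq:fix}) gives
\[
\Theta:=\diag(U)=\tau(2Y-\tau I)^{-1},\qquad 0\prec\Theta\preceq I .
\]
Sign operators commute with $B$ and $Y$. Thus $H-SHS=Y^{-1/2}(F-SFS)Y^{-1/2}$, and $s_{k+1}(H-SHS)\le1/8$. Write $U_S=SUS$. The resolvent identity
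\[
U-U_S=2\ii(I+\ii H)^{-1}(SHS-H)(I+\ii SHS)^{-1}
\]
and the unitarity of $U$ now yield
\begin{equation}
\label{eq:US}
s_{k+1}(U-U_S)\le1/4,\qquad \|U-U_S\|\le2 .
\end{equation}

We first bound $Y$. For independent random sign operators $S$ and $S'$,
\[
I-\Theta^2=\tfrac12\,\E\big[(U_S-U_{S'})^*(U_S-U_{S'})\big],\qquad U_S-U_{S'}=S(U-U_{SS'})S .
\]
By (\ref{eq:US}), $\|I-\Theta^2\|_{(m)}\le2k+m/32$. Taking $m=3k+1$ gives $s_{3k+1}(I-\Theta^2)<3/4$. So all but at most $3k$ eigenvalues of $\Theta$ exceed $1/2$, and $s_{3k+1}(Y)\le3\tau/2$.

We next bound $H$. Since $U-\Theta=\E[U-U_S]$, (\ref{eq:US}) gives $\|U-\Theta\|_{(m)}\le2k+m/4$, and hence $s_{4k+1}(U-\Theta)\le3/4$. Let $v$ be a unit vector in the span of the eigenvectors of $H$ whose eigenvalues satisfy $x^2>7$. Then $\operatorname{Re}v^*Uv<-3/4$ and $v^*\Theta v>0$, so $\|(U-\Theta)v\|>3/4$. That span therefore has dimension at most $4k$, which means $s_{4k+1}(H)\le\sqrt7$.

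Finally, $F-B=Y^{1/2}HY^{1/2}$ gives $s_{10k+1}(F-B)\le\frac32\sqrt7\,\tau\le4\tau$.
\end{proof}

We now combine the scales. The choice of indices is a standard device from real interpolation \citep{brudnyi}.

\begin{lemma}[All Scales]
\label{lem:all}
Let $F$ be a compact self-adjoint block operator, and put $\gamma(k)=\max_Ss_{k+1}(F-SFS)$. There is a compact self-adjoint block-diagonal $B$ such that
\[
s_{80k+1}(F-B)\le256\,\gamma(k)\qquad\text{for all } k\ge0.
\]
\end{lemma}

\begin{proof}
First let the space be finite-dimensional. We prove the bound with $\gamma$ replaced by any nonincreasing $g\ge\gamma$ with $\inf g>0$. Lemma \ref{lem:one} with $\tau=8g(k)$ provides $B^{(k)}$ such that $s_{10k+1}(F-B^{(k)})\le32g(k)$.

Set $k_0=0$, and let $k_{j+1}$ be the least integer $k\ge2k_j$ with $g(k)\le g(k_j)/2$. Stop when there is none, which happens after finitely many steps. The block-diagonal matrix $B^{(k_{j+1})}-B^{(k_j)}$ has at most $10(k_j+k_{j+1})\le15k_{j+1}$ singular values above $48g(k_j)$. Spectral truncation writes it as $L_j+R_j$, with both terms symmetric and block-diagonal, $\rank L_j\le15k_{j+1}$ and $\|R_j\|\le48g(k_j)$.

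Put $B=B^{(0)}+\sum_jR_j$. For every $j$,
\[
F-B=(F-B^{(k_j)})+\sum_{i<j}L_i-\sum_{i\ge j}R_i .
\]
The first sum has rank at most $30k_j$, and the second has norm at most $96g(k_j)$. Hence
\begin{equation}
\label{eq:scales}
s_{40k_j+1}(F-B)\le128\,g(k_j).
\end{equation}
Given $k$, let $j$ be the largest index with $k_j\le k$. If $g(k)>g(k_j)/2$, apply (\ref{eq:scales}) at $j$. Otherwise $k_{j+1}$ exists and $k<k_{j+1}\le\max\{k,2k_j\}\le2k$, and we apply (\ref{eq:scales}) at $j+1$. In both cases $s_{80k+1}(F-B)\le256g(k)$.

In general, choose finite-rank block-diagonal projections $\Pi_n$ increasing to $I$. Apply the preceding result to $\Pi_nF\Pi_n$ with $g=\gamma+1/n$, obtaining $B_n$. The case $k=0$ shows that $\|B_n\|$ is bounded. A subsequence therefore converges weakly to a self-adjoint block-diagonal $B$, and lower semicontinuity gives the bound. Since $\gamma(2k)\le2s_{k+1}(F)\to0$, the operator $F-B$ is compact, and so is $B$.
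\end{proof}

\subsection{Representation on the Whole Domain}

A band is not block-diagonal, but it can be covered by a bounded number of block-diagonal patterns. Colored covers serve the same purpose in the study of quasi-local operators \citep{spakula}.

\begin{lemma}[Tiling]
\label{lem:tile}
From $\C$ one can construct compact self-adjoint block operators $F_1,\dots,F_N$, of norm at most $\|\C\|$, with the following properties.
\begin{enumerate}
\item[(i)] $s_{4K+1}(F_c-SF_cS)\le2\beta_{K+1}$ for all $c$, all $K\ge0$ and all sign operators $S$.
\item[(ii)] Any compact self-adjoint block-diagonal $B_1,\dots,B_N$ can be assembled into a compact self-adjoint $\dl'$-banded $\B$ with
\[
s_{2Nk+1}(\C-\B)\le\sqrt N\max_cs_{k+1}(F_c-B_c)\qquad\text{for all } k\ge0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Partition $\R^D$ into half-open tiles with sides $\delta_d/q$, indexed by $\mathbb Z^D$. For a tile $T$, let $T^+$ be the union of the tiles whose index differs from that of $T$ by at most $q$ in every coordinate. Then $T$ is $\dl$-separated from the complement of $T^+$, and no point of $T$ is $\dl'$-separated from a point of $T^+$. Sort the tiles into $N$ classes by their index modulo $2q+1$. Within each class, the sets $T^+$ partition $\R^D$, and only finitely many meet the domain.

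Let $\Omega_c$ be the union of class $c$. View $C_c=P_{\Omega_c}\C$ as a map from $\bigoplus_TL^2(T^+)$ to $\bigoplus_TL^2(T)$, where $T$ ranges over the class. Put
\[
F_c=\begin{pmatrix}0&C_c\\ C_c^*&0\end{pmatrix},\qquad\text{with blocks } L^2(T)\oplus L^2(T^+).
\]
Given signs, let $A$ and $A^+$ be the unions of the sets $T$ and $T^+$ with positive sign. Define $\bar A$ and $\bar A^+$ in the same way for negative sign. The upper right corner of $F_c-SF_cS$ is
\[
2\big(P_A\C P_{\bar A^+}+P_{\bar A}\C P_{A^+}\big).
\]
The expression in parentheses is an orthogonal direct sum of two cross-covariances of $\dl$-separated regions. Each singular value of the corner occurs twice in $F_c-SF_cS$, which proves (i).

For (ii), let $B_c'$ be the upper right corner of $B_c$. It is a sum of maps from $L^2(T^+)$ to $L^2(T)$, so it is $\dl'$-banded. Set $\B=\frac12\sum_c(B_c'+B_c'^*)$. The operator $C_c-B_c'$ is a corner of $F_c-B_c$. It is therefore the sum of an operator of rank at most $k$ and a remainder of norm at most $s_{k+1}(F_c-B_c)$ with range in $L^2(\Omega_c)$. These $N$ ranges are orthogonal, so
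\[
s_{Nk+1}\Big(\C-\sum_cB_c'\Big)\le\sqrt N\max_cs_{k+1}(F_c-B_c).
\]
Averaging with the adjoint proves (ii).
\end{proof}

\begin{theorem}[Representation]
\label{thm:rep}
There is a compact self-adjoint $\dl'$-banded operator $\B$ such that
\[
s_{640NK+1}(\C-\B)\le512\sqrt N\,\beta_{K+1}\qquad\text{for all } K\ge0.
\]
If $\C$ is trace-class, then so is $\B$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:all} to each $F_c$ of Lemma \ref{lem:tile}. By part (i) of the latter, the resulting $B_c$ satisfy $s_{320K+1}(F_c-B_c)\le512\beta_{K+1}$ for all $K$. Part (ii) gives the inequality. The last claim follows from it because $\beta_k\le s_k(\C)$.
\end{proof}

\subsection{Representation with $K$ Factors}

To bring the rank down to $K$, we need separated regions each of which controls the loadings on nearly the whole domain. We obtain them by sampling. The leave-one-out argument below descends from \citet{clarkson} and \citet{cohen}. Here it yields a bound in the semidefinite order, with no logarithmic factor.

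\begin{lemma}[Sampling]
\label{lem:sample}
Let $Q_1,\dots,Q_J$ be nonnegative definite $r\times r$ matrices. Let $\xi_1,\dots,\xi_J$ be independent Bernoulli variables with mean $p>0$, and let $\rho\ge0$. There is a set of indices $E=E(\xi)$ with $\E|E|\le6r/p$ such that, for every $\xi$,
\[
\sum_{i\notin E}Q_i\preceq\frac7p\Big(\rho I+\sum_i\xi_iQ_i\Big).
\]
\end{lemma}

\begin{proof}
Suppose first that $\rho>0$, and put $c=p/6$. For each $\xi$, fix weights $w_i\in[0,1]$, one for each $i$ with $\xi_i=0$, that maximize the concave function
\[
\log\det W+c\sum_{\xi_i=0}w_i,\qquad\text{where}\quad W=\rho I+\sum_{\xi_i=1}Q_i-c\sum_{\xi_i=0}w_iQ_i\succ0 .
\]
Let $E=\{i:\xi_i=0,\ w_i<1\}$. The matrix inequality follows from $W\succ0$ and $1+1/c\le7/p$.

Write $\ell_i=\tr(W^{-1}Q_i)$. When $\xi_i=0$, the derivative of the objective in $w_i$ is $c(1-\ell_i)$. So $w_i<1$ implies $\ell_i\ge1$, and $w_i>0$ implies $\ell_i\le1$. Consequently, both $w_i\ell_i$ and the indicator of $i\in E$ are at most $\min\{\ell_i,1\}$. Also,
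\begin{equation}
\label{eq:trace}
\sum_{\xi_i=1}\ell_i-c\sum_{\xi_i=0}w_i\ell_i=r-\rho\tr W^{-1}\le r .
\end{equation}

Fix $i$ and the other coordinates of $\xi$, and use superscripts $0$ and $1$ for the two values of $\xi_i$. Let $h=1+cw_i^0\le2$. Let $\phi^0$ and $\phi^1$ be the two optimal values, with the term $cw_i^0$ omitted from the first. Using the weights of problem $0$ in problem $1$ gives the matrix $W^0+hQ_i$, so
\[
\phi^1\ge\phi^0+\log\det\big(I+h(W^0)^{-1}Q_i\big)\ge\phi^0+\log(1+h\ell_i^0).
\]
Suppose that $h\ell_i^1<1$. Using the weights of problem $1$, together with $w_i^0$, in problem $0$ gives the matrix $W^1-hQ_i\succ0$, so
\[
\phi^0\ge\phi^1+\log\det\big(I-h(W^1)^{-1}Q_i\big)\ge\phi^1+\log(1-h\ell_i^1).
\]
Thus $(1+h\ell_i^0)(1-h\ell_i^1)\le1$, which also holds trivially if $h\ell_i^1\ge1$. Rearranging,
\[
\ell_i^1\ge\frac{\ell_i^0}{1+h\ell_i^0}\ge\frac13\min\{\ell_i^0,1\}.
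\]
The variables $\ell_i^0$ and $\ell_i^1$ are independent of $\xi_i$. Taking expectations in (\ref{eq:trace}) therefore gives
\[
r\ge\Big(\frac p3-c\Big)\sum_i\E\min\{\ell_i^0,1\}\ge\frac p6\,\E|E|.
\]

For $\rho=0$, note that there are finitely many maps $\xi\mapsto E$. One of them occurs along a sequence $\rho\downarrow0$, and we pass to the limit.
\end{proof}

\begin{lemma}[Separated Regions]
\label{lem:regions}
Let $\Lo$ be self-adjoint of rank $r$ on $L^2(\nu)$. Let $m\ge2$, $0\le\rho\le1$ and $\kappa=21\cdot3^Dm$. There are random mutually $2\dl$-separated regions $A_1,\dots,A_m$, and a random set $\Omega$ that omits on average at most $18\cdot9^Dm^2r$ cells, with the following property. For every outcome there are operators $R_j$ with $\|R_j\|^2\le\kappa$ and
\[
\|P_\Omega\Lo P_\Omega-R_iP_{A_i}\Lo P_{A_j}R_j^*\|\le3\kappa\sqrt\rho\,\|\Lo\|\qquad\text{for all } i,j.
\]
\end{lemma}

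\begin{proof}
Independently for each cell, assign each label $j\in\{1,\dots,m\}$ with probability $3^{-D}/m$, and otherwise leave the cell unlabeled. Let $A_j$ be the union of the cells with label $j$ whose $3^D-1$ neighbors are all unlabeled. These regions are mutually $2\dl$-separated. A given cell belongs to $A_j$ with probability
\[
p=\frac{3^{-D}}{m}(1-3^{-D})^{3^D-1}\ge\frac{3^{-D}}{3m},
\]
and these events are independent among cells whose indices agree modulo $3$.

For each $j$ and each of the $3^D$ residue classes, apply Lemma \ref{lem:sample} with parameter $3^{-D}\rho$. Take $Q_i$ to be the Gram matrix, on the $i$th cell of the class, of an orthonormal basis of the range of $\Lo$. Remove all the resulting cells to obtain $\Omega$. Their expected number is at most $3^Dm\cdot6r/p\le18\cdot9^Dm^2r$. Summing over the classes, every $u$ in the range of $\Lo$ satisfies
\[
\|P_\Omega u\|^2\le\kappa\big(\|P_{A_j}u\|^2+\rho\|u\|^2\big),\qquad j=1,\dots,m.
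\]
The map $(P_{A_j}u,\sqrt\rho\,u)\mapsto P_\Omega u$ is thus well defined, with norm at most $\sqrt\kappa$. Extend it by zero on the orthogonal complement of its domain, and call its two components $R_j$ and $R_j'$. Then
\[
P_\Omega\Lo P_\Omega=(R_iP_{A_i}+\sqrt\rho R_i')\,\Lo\,(R_jP_{A_j}+\sqrt\rho R_j')^*,
\]
and expanding the product proves the claim.
\end{proof}

In the next two theorems, $\B$ is the operator of Theorem \ref{thm:rep}, and $a$ depends only on $D$ and $q$.

\begin{theorem}[Signed Factors]
\label{thm:exact}
For every $K\ge0$ there is a set $\Omega$, omitting at most $aK$ cells, such that $s_{K+1}(P_\Omega(\C-\B)P_\Omega)\le a\beta_{K+1}$.
\end{theorem}

\begin{proof}
Put $b=512\sqrt N$. By Theorem \ref{thm:rep} and spectral truncation, there is a self-adjoint $\Lo$ of rank at most $640NK$ with $\|\C-\B-\Lo\|\le b\beta_{K+1}$. Apply Lemma \ref{lem:regions} to $\Lo$ with $\rho=0$. Fix an outcome for which the number of omitted cells is at most its mean. Since $\dl'\le2\dl$, we have $P_{A_i}\B P_{A_j}=0$ for $i\ne j$, and hence
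\begin{equation}
\label{eq:transfer}
\|P_\Omega\Lo P_\Omega-R_iP_{A_i}\C P_{A_j}R_j^*\|\le\kappa b\,\beta_{K+1},\qquad i\ne j.
\end{equation}
Take $m=2$. By (\ref{eq:beta}) and (\ref{eq:transfer}), $s_{K+1}(P_\Omega\Lo P_\Omega)\le\kappa(1+b)\beta_{K+1}$. Replacing $\Lo$ by $\C-\B$ adds at most $b\beta_{K+1}$.
\end{proof}

\begin{theorem}[Ordinary Factors]
\label{thm:pos}
For every $K\ge0$ there are a set $\Omega$, omitting at most $aK^3$ cells, and functions $l_1,\dots,l_K\in L^2(\nu)$, possibly zero, such that
\[
\Big\|P_\Omega(\C-\B)P_\Omega-\sum_{k=1}^K l_k\otimes l_k\Big\|\le a(K+1)\mu_K .
\]
\end{theorem}

\begin{proof}
Leaving all but two regions empty in (\ref{eq:mu}) shows that $\beta_{K+1}\le\mu_K$. Derive (\ref{eq:transfer}) as before, now with $m=K+2$. The number of omitted cells is at most $18\cdot9^D(K+2)^2\cdot640NK\le aK^3$. Write $\Lo_0=P_\Omega\Lo P_\Omega$.

Let $\varepsilon>\mu_K$. There is an operator $V:\R^K\to L^2(\nu)$ with $\|P_{A_i}(\C-VV^*)P_{A_j}\|\le\varepsilon$ for all $i\ne j$. With $V_j=R_jP_{A_j}V$, inequality (\ref{eq:transfer}) gives
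\[
\|\Lo_0-V_iV_j^*\|\le\kappa(1+b)\varepsilon,\qquad i\ne j .
\]
In particular, $s_{K+1}(\Lo_0)\le\kappa(1+b)\varepsilon$. Now let $x$ be a unit vector. At most $K+1$ vectors in $\R^K$ can have pairwise negative inner products, so $\langle V_i^*x,V_j^*x\rangle\ge0$ for some $i\ne j$. Therefore $\langle\Lo_0x,x\rangle\ge-\kappa(1+b)\varepsilon$.

Let $\varepsilon\downarrow\mu_K$, and put $\theta=\kappa(1+b)\mu_K$. We have shown that $\Lo_0$ has at most $K$ eigenvalues outside $[-\theta,\theta]$, all of them positive. Let the $l_k$ be the corresponding eigenfunctions, scaled by the square roots of the eigenvalues. The error is at most $\theta+b\mu_K$, and $\kappa=21\cdot3^D(K+2)$.
\end{proof}

\begin{corollary}[Nonnegative Local Term]
\label{cor:local}
In Theorem \ref{thm:pos}, let $\nu$ be Lebesgue measure and let $\C$ be a covariance operator. For each integer $h\ge2$ there is a set $\Omega'\subset\Omega$, of volume at least
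\[
1-D/h-(aK^3+Kh^D)\prod_d2\delta_d,
\]
such that $P_{\Omega'}\B P_{\Omega'}\succeq-a(K+1)\mu_KI$. If $\mu_K=0$, then $P_{\Omega'}\C P_{\Omega'}$ is the sum of a covariance of rank at most $K$ and a $\dl'$-banded covariance.
\end{corollary}

\begin{proof}
For each $d$, remove the cells whose $d$th index lies in one residue class modulo $h$, choosing the class of least volume. This removes volume at most $D/h$. The rest of $\Omega$ splits into mutually $2\dl$-separated pieces of fewer than $h^D$ cells each, over which $\B$ is block-diagonal.

Put $e=a(K+1)\mu_K$. Since $\C\succeq0$, every $f$ supported in $\Omega$ and orthogonal to the $l_k$ satisfies $\langle\B f,f\rangle\ge-e\|f\|^2$. Suppose $K+1$ pieces each supported a function violating this inequality. Then every nonzero combination of those functions would violate it, including one orthogonal to the $l_k$. So at most $K$ pieces do, and we remove them.
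\end{proof}

\subsection{Sharpness}
\label{sec:sharp}

The first two examples are in the multivariate setting, where local terms are diagonal.

\begin{example}[Extra maps or discarded cells]
Let $\C$ be the identity plus one half of the adjacency matrix of $K$ disjoint paths on three vertices. In an off-diagonal submatrix, the nonzero entries from one path all lie in the row of its center or all lie in its column. Hence $\beta_{K+1}=0$. Whatever the diagonal, each intact path contributes rank at least two. So rank $2K$ is needed on the whole domain, and at least $K/2$ variables must be discarded to reach rank $K$.
\end{example}

\begin{example}[Signs and the number $K+2$]
Let $\C=I-\mathbf 1\mathbf 1^T/M$, so that $\beta_2=0$, and let $K\ge1$. The matrix $\diag(2K,\dots,2K,2)-\mathbf 1\mathbf 1^T$ of order $K+1$ is nonnegative and singular, because the reciprocals of $2K,\dots,2K,2$ sum to one. So there are $v_1,\dots,v_{K+1}\in\R^K$ with pairwise inner products $-1/M$ and $\|v_{K+1}\|^2=1/M$. Giving the variables of $A_j$ the loading vector $v_j$ fits any $K+1$ disjoint regions exactly. Given $K+2$ regions, use $v_{K+1}$ on the two smallest, $A$ and $A'$. The only error is $2\sqrt{|A||A'|}/M$, so $\mu_K\le2/(K+2)$.

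Now suppose that, on some $M'$ variables, $\C$ is within $\varepsilon$ of $\G+\B$, with $\G\succeq0$ of rank at most $K$ and $\B$ diagonal. Then $I-\B$ is within $\varepsilon$ of rank $K+1$, so at most $K+1$ of its diagonal entries exceed $\varepsilon$. Evaluating $\C-\G-\B$ at the normalized indicator of the other variables gives
\[
-\varepsilon\le\varepsilon-(M'-K-1)/M .
\]
Thus $\varepsilon\ge1/2-o(1)$ as $M\to\infty$ with $K$ fixed and $M'/M\to1$. Theorem \ref{thm:pos} therefore fails with $K+1$ regions, and its error factor must grow linearly in $K$.
\end{example}

\begin{example}[Widening the band]
Let $D=1$ and $\delta=w/M$ on a grid of $M$ points with spacing $1/M$. Let $\C$ have entries $1$ on the diagonal, $1/2$ when $|i-j|=w$, and $0$ elsewhere. Suppose $A$ and $A'$ are separated, $i\in A$, $j\in A'$ and $|i-j|=w$. Then no point of $A\cup A'$ lies strictly between $i$ and $j$. So $P_A\C P_{A'}$ has at most $1/\delta$ nonzero entries, and $\beta_{K+1}=0$ for $K=\lfloor1/\delta\rfloor$. For any $\delta$-banded $\B$, however, the first $M-w$ rows and last $M-w$ columns of $\C-\B$ form a nonsingular triangular matrix. Letting $M\to\infty$ with $\delta<1$ fixed shows that (\ref{eq:rep}) fails at bandwidth $\delta$, whatever the constant.
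\end{example}

\subsection{Analytic Covariances}

Let $\Gamma$ be the set of pairs $(\und s,\und t)$ in the open cube with $|s_d-t_d|>\delta_d$ for some $d$.

\begin{theorem}[Analytic Extension]
\label{thm:analytic}
Let $D\ge2$ and $\max_d\delta_d<1/2$. Let $c$ be a symmetric kernel that is real analytic on $\Gamma$ and has rank $K<\infty$ on some product of two nonempty open balls contained in $\Gamma$. Then there are signs, and real analytic functions $l_1,\dots,l_K$ on $(0,1)^D$, such that $c(\und s,\und t)=\sum_{k=1}^K\pm\, l_k(\und s)l_k(\und t)$ on $\Gamma$.
\end{theorem}

\begin{proof}
For fixed $\und s$, the section $\{\und t:(\und s,\und t)\in\Gamma\}$ is the union of the slabs $t_d<s_d-\delta_d$ and $t_d>s_d+\delta_d$. For every $d$ one of these slabs is nonempty, and nonempty slabs in different directions meet. Since $D\ge2$, each section is connected, and hence so is $\Gamma$.

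The minors $\det[c(\und s_i,\und t_j)]$ are analytic. So the rank of $c$ on a product of balls in $\Gamma$ does not change when the balls shrink. This rank is thus locally constant, and equals $K$ throughout $\Gamma$. The germs at $\und s$ of the functions $c(\cdot,\und t')$, with $\und t'$ near $\und t$, therefore span a $K$-dimensional space. This space is locally constant in $\und t$, so it depends only on $\und s$. The spaces at nearby points $\und s$ consist of germs of the same functions, so these germs continue along every path. By the monodromy theorem, there is an analytic map $u:(0,1)^D\to\R^K$ whose components form a basis of each space.

By the symmetry of $c$, near each point of $\Gamma$ we have $c(\und s,\und t)=u(\und s)^T\Phi u(\und t)$ for a unique matrix $\Phi$. As $\Gamma$ is connected, $\Phi$ is constant, and hence symmetric. Diagonalizing $\Phi$ completes the proof.
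\end{proof}

For $D=1$, the Brownian kernel $\min\{s,t\}$ is analytic and locally of rank one off the band. No analytic kernel on the square agrees with it there, since it equals $s$ on one side of the band and $t$ on the other.

\subsection{Estimation}

\begin{theorem}[Oracle Bounds]
\label{thm:est}
Let $\nu$ be counting measure on a finite set of voxels, and suppose that $\|\hat\C-\C\|\le\eta$. With $a$ depending only on $D$ and $q$, the estimators of Section \ref{sec:est} of the main text satisfy the following.
\begin{enumerate}
\item[(i)] $\rank\hat\G\le80NK(\eta)$ and $\|\C-\hat\G-\hat\B\|\le a\eta$.
\item[(ii)] The sum of the squared entries of $\hat\G-\C$ over all $(1+1/q)^2\dl$-separated pairs of voxels is at most $a\sum_k\min\{\beta_k,\eta\}^2$.
\item[(iii)] $\rank\tilde\G\le K(\eta)$ and $\|P_\Omega(\C-\hat\B)P_\Omega-\tilde\G\|\le a\eta$. On average over the random labels, $\Omega$ omits at most $aK(\eta)$ cells.
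\end{enumerate}
\end{theorem}

\begin{proof}
Write $K=K(\eta)$, so that $\beta_{K+1}\le\eta$. The corresponding quantity for $\hat\C$ is at most $2\eta$. By Lemma \ref{lem:tile}(i), the hypothesis of Lemma \ref{lem:one} holds with $k=4K$ and $\tau=32\eta$. Thus $s_{40K+1}(F_c-B_c)\le128\eta$, and Lemma \ref{lem:tile}(ii) gives $s_{80NK+1}(\hat\C-\hat\B)\le\lambda$. This proves (i), with error at most $\lambda+\eta$.

For (ii), let $r=\rank\hat\G$, and let $A$ and $A'$ be $\dl'$-separated. By (i), every singular value of $P_A(\hat\G-\C)P_{A'}$ is at most $\lambda+\eta$. Its $(r+k)$th singular value is also at most $\beta_k$. The sum of its squared entries is therefore at most
\[
r(\lambda+\eta)^2+\sum_k\min\{\beta_k,\lambda+\eta\}^2\le(80N+1)\frac{(\lambda+\eta)^2}{\eta^2}\sum_k\min\{\beta_k,\eta\}^2 .
\]
Now use the tiling of Lemma \ref{lem:tile} at bandwidth $\dl'$, with uniformly random signs. A pair $(\und s,\und t)$ that is $(1+1/q)\dl'$-separated lies in $A\times\bar A^+$ with probability $1/4$, for the class containing $\und s$. Averaging over signs and summing over classes proves (ii), at the cost of a factor $4N$.

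For (iii), we may assume $\hat\G\ne0$, so that $\rho\le1$. Lemma \ref{lem:regions} and part (i) bound the expected number of cells and give
\[
s_{K+1}(P_\Omega\hat\G P_\Omega)\le\kappa\,s_{K+1}(P_{A_1}\hat\G P_{A_2})+3\kappa\eta\le\kappa(\beta_{K+1}+\lambda+4\eta)\le\kappa(\lambda+5\eta).
\]
Truncation at this level leaves at most $K$ eigenvalues and adds at most $\kappa(\lambda+5\eta)$ to the error.
\end{proof}

\end{document}
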